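\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Hol}{\mathcal H}
\newcommand{\Lop}{\mathcal L}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Exact Frontiers at Constant Depth:\\ Star-Shaped Level Sets via Additive Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Super-level-set regression models a prediction region as the preimage of an ellipsoid under a volume-preserving flow, on the premise that one level set is cheaper to represent than a density. Its expressivity guarantee concerns arbitrary volume-preserving diffeomorphisms, whereas the flows that are trained are finite stacks of additive coupling layers. We show that a universal number of such layers suffices. In every dimension $d\ge2$, every convex body, and more generally every star-shaped body with a positive Lipschitz radial function, is mapped \emph{exactly} onto a ball by 252 additive coupling layers, without padding. The layers are as regular in the response as the boundary is, and the result holds for Lipschitz families indexed by a covariate in a cube. Finite unions of such flows represent smooth compact regions of any topology, with an exact volume formula. In contrast, for a generic smooth log-concave perturbation of the Gaussian, no finite stack of smooth additive or affine couplings represents the density, or even an interval of its level sets.
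\end{abstract}

\section{Introduction}

The smallest region that contains a response $Y\in\R^d$ with conditional probability $\tau$ given $X=x$ is a super-level set of the conditional density, called the highest density region \citep{hyndman}. \citet{braun} proposed to learn this region without learning the density. Their super-level-set (SLS) regression uses regions
\begin{equation}\label{eq:region}
\mathcal C(x)=\big\{y:\ \|L(x)(T(y;x)-\mu(x))\|_2^2\le q(x)\big\},
\end{equation}
where $T(\cdot\,;x)$ preserves volume. The volume of $\mathcal C(x)$ is then known in closed form and can be minimized directly. The motivation is economy: a model of one level set should need less capacity than a model of the whole distribution.

Two questions about this approach were left open. The first is whether the model contains its target. Proposition~4.1 of \citet{braun} shows, by the theorem of \citet{dacorogna}, that every smoothly embedded ball has the form \eqref{eq:region} for \emph{some} volume-preserving diffeomorphism. The map that is trained, however, is a finite composition of additive coupling layers \citep{dinh}, each of which only slides parallel fibers rigidly. One would expect the required depth to grow with the accuracy, with the complexity of the boundary, and with the dimension. The second question is whether, for this architecture, one level set really is cheaper than a density.

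We answer both questions for exact representation. For Lipschitz star-shaped regions the depth does not grow at all. Generic smooth densities, on the other hand, are not reached by smooth layers at any finite depth. The difference comes from a count of variables. A density is a function of $d$ variables, whereas a boundary is locally a function of $d-1$ variables, which is what a coupling layer can hold. This count is enough for the negative result. The positive result needs a construction, because a layer that moves one side of a region moves the opposite side with it, and because volume must be redistributed in all directions by a number of layers that does not depend on $d$.

\paragraph{Summary of contributions.} Throughout, $d\ge2$ and the covariate ranges over a cube.
\begin{itemize}
\item Every Lipschitz family of star bodies is exactly of the form \eqref{eq:region} with 252 additive coupling layers, and the layers inherit the smoothness of the boundary (Theorem~\ref{thm:main}). This gives approximation rates for neural flows of fixed depth, with coverage at every $x$ (Corollary~\ref{cor:networks}).
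\item Every smooth family of compact domains of fixed topology is an exact finite union of such regions, whose volumes add up to the true volume (Theorem~\ref{thm:union}). A single flow of finite, shape-dependent depth represents any smooth family of embedded balls, or finitely many strictly nested smooth star bodies with a common center (Theorem~\ref{thm:isotopy}).
\item For a generic smooth log-concave perturbation of the Gaussian, no smooth coupling flow of finite depth represents an interval of levels. Smooth layers that all read at most $d-2$ coordinates already fail for one convex level set (Theorem~\ref{thm:obstruction}).
\end{itemize}

\section{Related work}

\paragraph{Highest density regions.}
Rates for estimating level sets are given by \citet{tsybakov}, and a minimax theory for conformal highest density regions by \citet{ohn}. Regions obtained as flow images of a ball are used by \citet{fang} and, with volume preservation, by \citet{braun}. Propositions~4.1 and~4.3 of the latter paper are the closest results to ours. They do not restrict the flow to any architecture.

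\paragraph{Expressivity of coupling flows.}
Most results concern approximation \citep{teshima,zhu,alvarez}. \citet{koehler} show that three affine couplings are universal in Wasserstein distance, with a condition number that diverges as the error vanishes. They also represent \emph{linear} maps exactly at constant depth. \citet{draxler} obtain universality with well-conditioned layers and growing depth, and show that volume-preserving flows are not universal density models. A recent preprint \citep{spline} factors side-preserving diffeomorphisms of a square into general monotone couplings, whose number depends on the map. To our knowledge, exact representation of smooth convex bodies by smooth additive couplings was not known at any finite depth.

\paragraph{Symmetrization.}
A Steiner symmetrization of a convex body is an additive coupling layer in rotated coordinates. \citet{klartagmilman} show that $3d$ symmetrizations reach a ball up to a constant factor, and \citet{klartag} that $O(d^4\log^2(1/\varepsilon))$ reach it up to a factor $1\pm\varepsilon$. Theorem~\ref{thm:main} removes both $d$ and $\varepsilon$ when fibers of any dimension may slide freely and intermediate sets may be non-convex.

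\paragraph{Borrowed techniques.}
We use blockwise transport \citep{knothe}, the cohomological equation on a torus \citep{kolmogorov}, Whitehead's matrix identity, and a version of the three-shear device of \citet{klee}, which also appears in \citet{koehler}. Localization by commutators and fragmentation are standard for diffeomorphism groups \citep{banyaga}. Our combination of dilation and periodization is a linear relative of the rolling-up construction of \citet{mather}. The obstructions use the counting argument of Hilbert and \citet{ostrowski}.

\section{Exact representation at constant depth}

Let $\X=[0,1]^{d_X}$, put $m=d-1\ge1$, and write $y=(u,z)\in\R^m\times\R$. We split the coordinates into three blocks: the odd-indexed coordinates of $u$, the even-indexed coordinates of $u$, and $z$. A \emph{layer} adds to one block a function of $x$ and of the other blocks, called its \emph{shift}. The basic example is
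\[
V_f(u,z)=(u,\ z+f(x,u)).
\]
A \emph{flow of depth $k$} is a composition of at most $k$ layers. For each $x$ it is a volume-preserving bijection of $\R^d$.

For $0<s<\infty$, let $\Hol^s$ be the class of functions whose derivatives of order $\lceil s\rceil-1$ are locally H\"older with exponent $s-\lceil s\rceil+1$. Thus $\Hol^1$ means locally Lipschitz. We put $\Hol^\infty=C^\infty$. A flow is \emph{$s$-regular} if each shift is $\Hol^s$ in the response variables, with local bounds uniform in $x$, and is $\Hol^{s'}$ in all its variables jointly for every $s'<s$. An $\infty$-regular flow is called \emph{smooth}.

An \emph{$\Hol^s$ family of star bodies} is a family
\[
\Omega_x=\big\{\mu(x)+t\theta:\ \theta\in S^{d-1},\ 0\le t\le\rho(x,\theta)\big\},\qquad x\in\X,
\]
whose center $\mu$ and radial function $\rho>0$ belong to $\Hol^s$. Every convex body has a Lipschitz radial function about any interior point. In particular, this covers the closed super-level sets of a log-concave density.

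The following theorem is our main result. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Constant depth]\label{thm:main}
Let $d\ge2$ and $1\le s\le\infty$, and let $(\Omega_x)$ be an $\Hol^s$ family of star bodies. There is an $s$-regular flow $T$ of depth $252$ such that, for every $x\in\X$,
\[
\Omega_x=\big\{y\in\R^d:\ \|T(y;x)-\mu(x)\|_2\le r(x)\big\},
\]
where $r(x)$ is the radius of the ball of volume $\Vol(\Omega_x)$.
\end{theorem}

\begin{remark}
Requiring the three blocks to be updated in a fixed cyclic order at most triples the depth. \citet{braun} normalize each shift to vanish at the origin. This costs nothing, since constants can be pushed through the later layers and absorbed in $\mu(x)$. We have not optimized the number 252. Only the depth is universal: the sizes of the shifts and of their derivatives depend on the family and on $d$.
\end{remark}

\subsection{Construction strategy}

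Two changes of coordinates, one for each pole of the sphere, reduce the theorem to a statement about \emph{slabs}
\[
S(h)=\{(u,z):\ 0\le z\le h(u)\}.
\]
We must map $S(h_0)$ onto $S(h_1)$ when $h_0-h_1$ has compact support and integral zero. We do this approximately, and then remove the error.

\paragraph{Approximate transport.}
A very large vertical shift stores a function $f(u)$ in the coordinate $z$. Horizontal layers can read this value and move $u$ for time $f(u)$ along a one-parameter group. Using translations would take one step per coordinate. We use instead an irrational rotation of about $m/2$ planes. Its orbits are dense in tori of dimension about $m/2$, so one step redistributes volume in half of all directions. Five steps suffice in every dimension.

\paragraph{Exact correction.}
Conjugate $V_f$ by a flow that acts near the top of the slab only, and then undo $V_f$. The bottom returns to its place, and the top moves by an amount that is \emph{exactly linear} in $f$. Removing a small error $e$ thus reduces to the linear equation
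\begin{equation}\label{eq:cohomological}
e(u)=\big[2f(Au)-f(u)\big]+\big[g(u+\mathbf e_1)-g(u)\big],
\end{equation}
where $\mathbf e_1$ is the first basis vector, and $A$ permutes the coordinates cyclically, up to signs, and doubles one of them. Since $A^m=\pm2I$, the equation is solved by a geometrically convergent series of Riemann sums. Two unknown functions are enough for every $m$.

\subsection{Neural shifts}

The flow of Theorem~\ref{thm:main} is a single locally bi-Lipschitz map, which does not depend on any target accuracy. Higher accuracy therefore only requires larger networks inside the same 252 layers.

\begin{corollary}\label{cor:networks}
In the setting of Theorem~\ref{thm:main}, fix $0<s'<s$. There is a constant $C$, depending on the family and on $s'$, such that the following holds for all small $\varepsilon>0$. There is a region $\mathcal C(x)=\{y:\|\hat T(y;x)-\hat\mu(x)\|_2\le\hat r(x)\}$, with $\hat T$ of depth $252$, such that for every $x\in\X$
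\[
\Omega_x\subseteq\mathcal C(x)\subseteq\{y:\operatorname{dist}(y,\Omega_x)\le\varepsilon\},
\qquad \Vol(\mathcal C(x))\le(1+\varepsilon)\Vol(\Omega_x).
\]
The shifts, $\hat\mu$ and $\hat r$ are ReLU networks with at most $C\varepsilon^{-(d_X+d-1)/s'}$ nonzero weights in total.
\end{corollary}

When $\Omega_x$ is the highest density region, $\mathcal C(x)$ has conditional coverage at least $\tau$ at every $x$. Nothing is assumed about the density away from $\partial\Omega_x$. The exponent involves the dimension $d_X+d-1$ of the boundary, rather than the number $d_X+d$ of arguments of the density.

\section{Beyond star-shaped frontiers}

A \emph{smooth family of domains} is a family $\Omega_x=\Phi_x(\Omega)$, where $\Omega$ is a compact domain with smooth boundary and $\Phi_x$ is a diffeomorphism of $\R^d$ depending smoothly on $x$. The domain may have several components and holes, but its topology does not change with $x$.

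\subsection{Unions of flows}

For multimodal responses, \citet{braun} take the minimum of several frontier functions and use the sum of the component volumes as a proxy for the volume. This model, and its proxy, can be exact at constant depth.

\begin{theorem}[Arbitrary topology]\label{thm:union}
For every smooth family of domains there are an integer $K$, $1$-regular flows $T_1,\dots,T_K$ of depth $252$, and Lipschitz functions $\mu_k$ and $r_k>0$ such that, for every $x\in\X$,
\[
\Omega_x=\Big\{y:\ \min_{k\le K}\frac{\|T_k(y;x)-\mu_k(x)\|_2^2}{r_k(x)^2}\le1\Big\},
\qquad \Vol(\Omega_x)=v_d\sum_{k=1}^K r_k(x)^d ,
\]
where $v_d$ is the volume of the unit ball. The number $K$ depends on the family.
\end{theorem}

\subsection{A single flow}

If the depth may depend on the shape, coupling layers can produce the outcome of any isotopy of hypersurfaces that preserves the enclosed volumes.

\begin{theorem}[Finite depth]\label{thm:isotopy}
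Let $\Sigma_{x,t}$, for $(x,t)\in\X\times[0,1]$, be the images of a smooth family of embeddings of a closed $(d-1)$-manifold in $\R^d$. Assume that the volume enclosed by each connected component does not depend on $t$. Then a smooth flow of finite depth maps each component of $\Sigma_{x,0}$ onto the corresponding component of $\Sigma_{x,1}$, for every $x$. In particular, smooth flows of finite depth map
\begin{enumerate}
\item[(a)] any smooth family of domains diffeomorphic to a closed ball onto round balls;
\item[(b)] any finite collection of strictly nested $C^\infty$ families of star bodies with a common center simultaneously onto concentric balls.
\end{enumerate}
\end{theorem}

Part (a) is Proposition~4.1 of \citet{braun} with coupling layers in place of an abstract diffeomorphism, and with dependence on $x$.

\begin{remark}\label{rem:spiral}
In the plane, the depth in (a) cannot be bounded. The Jacobian matrix of a smooth layer is unipotent, so it turns each vector by less than $\pi$. Hence one layer changes the oscillation of the continuous tangent angle, over one circuit of a closed curve, by less than $2\pi$. This oscillation is $2\pi$ for an ellipse and at least $2\pi k$ for a thickened spiral with $k$ turns. The spiral therefore needs at least $k-1$ layers.
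\end{remark}

\section{Level sets versus densities}

For the negative results we allow a larger class of maps. A \emph{general coupling flow} is a finite composition of invertible affine maps and of affine coupling layers
\[
y_B\mapsto y_B\odot e^{a(y_I)}+b(y_I),
\]
where $a,b$ are smooth, and $B\ne\emptyset$ and $I$ are disjoint sets of coordinates that may vary between layers. We say that the layer \emph{reads} the coordinates in $I$. The parameters $L$ and $\mu$ of \eqref{eq:region} can be absorbed into such a flow.

Let $\mathcal W$ be the set of smooth $w:\R^d\to\R$ that are bounded together with each of their derivatives and satisfy $\sup\|\nabla^2w\|_{\rm op}<1/2$. It is an open subset of the Fr\'echet space $C_b^\infty(\R^d)$. Each $w\in\mathcal W$ defines a strongly log-concave density $p_w\propto\exp(-\|y\|_2^2/2-w(y))$.

\begin{theorem}[Obstructions]\label{thm:obstruction}\leavevmode
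\begin{enumerate}
\item[(a)] For every $w$ in a dense $G_\delta$ subset of $\mathcal W$ and every general coupling flow $T$, the following holds. The flow $T$ does not transport $p_w$ to the standard Gaussian. Moreover, there is no nondegenerate interval of levels $\tau$ on which every highest density region of $p_w$ is a sub-level set of $\|T\|_2^2$.
\item[(b)] For $d\ge3$, there is a smooth convex body that is not mapped onto a ball by any general coupling flow whose layers each read at most $d-2$ coordinates.
\end{enumerate}
\end{theorem}

The highest density regions of $p_w$ are nested smooth convex bodies around the mode. For generic $w$ and smooth layers, our theorems thus give the following picture.
\begin{center}
\begin{tabular}{ll}
\hline
Target & Depth for exact representation\\
\hline
One level set & at most $252$\\
Finitely many level sets & finite\\
An interval of level sets, or the density & no finite depth\\
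\hline
\end{tabular}
\end{center}
Remark~4.2 of \citet{braun} observes that their localization to one level is unnecessary when a single flow fits all levels. By part (a), this generically does not happen exactly at finite depth. Part (b) concerns the choice of masks: for $d\ge4$, always splitting the coordinates into two halves loses exactness. Some layers must read $d-1$ coordinates, as $V_f$ does. Neither part rules out approximation.

\section{Conclusion}

A fixed number of additive coupling layers represents every Lipschitz star-shaped level set exactly, in every dimension $d\ge2$, whereas generic smooth densities escape all finite smooth coupling flows. This gives a precise sense in which modeling one level is cheaper than modeling a distribution. Our results concern representation and do not show that training finds these flows. It remains open to determine the least universal depth, to control the conditioning of the layers in terms of $d$, and to decide whether a bounded depth suffices for all smoothly embedded balls when $d\ge3$.

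\appendix
\section{Proofs}\label{app:proofs}

We usually omit $x$ from the notation. Constants and cutoffs are chosen independently of $x$, which is possible because $\X$ is compact. Conditions on supports and integrals are meant for every $x$. \emph{Smooth convergence} is uniform convergence on compact sets with all derivatives. We write $Q(r)=[-r,r]^m$, and $\|e\|_{1/2}$ for the supremum over $x$ of the H\"older norm of exponent $1/2$ of $e(x,\cdot)$. The inverse of a layer is a layer. So is its conjugate by a translation or by a constant invertible diagonal matrix.

\subsection{Linear maps}

Let $n=\lfloor m/4\rfloor$. Group the first $2n$ coordinates of the odd block into $n$ pairs, and do the same in the even block. This gives $2n$ \emph{rotation planes}, each inside one block. At most three coordinates of $u$ are left over.

\begin{lemma}\label{lem:linear}\leavevmode
\begin{enumerate}
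\item[(a)] If $D(z)$ is a smooth positive diagonal matrix of determinant one, then $(u,z)\mapsto(D(z)u,z)$ is a smooth flow of depth $8$.
\item[(b)] Rotating each rotation plane about a fixed center, through a smooth real angle depending on $z$, is a smooth flow of depth $8$.
\item[(c)] There is a signed permutation matrix $\Pi$ on $\R^m$ whose underlying permutation is an $m$-cycle and which is a product of six linear layers not involving $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an invertible matrix $a$, Whitehead's identity is
\[
\begin{pmatrix}a&0\\0&a^{-1}\end{pmatrix}
=\begin{pmatrix}I&0\\a^{-1}-I&I\end{pmatrix}
\begin{pmatrix}I&I\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\a-I&I\end{pmatrix}
\begin{pmatrix}I&-a^{-1}\\0&I\end{pmatrix}.
\]
Applied to equally many odd and even coordinates, with $a=a(z)$, it uses four layers.

(a) Let $a_i=D_{11}\cdots D_{ii}$. Then $D$ is the product over $i<m$ of the maps that multiply $(u_i,u_{i+1})$ by $(a_i,a_i^{-1})$. The factors with $i$ odd take four layers together, and so do those with $i$ even.

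(b) After conjugating by a translation, the centers are at the origin. View the rotation planes as $\mathbb C^n\times\mathbb C^n$. For $\gamma(z)\in\R^n$, the identity gives multiplication by $(e^{i\gamma},e^{-i\gamma})$. Conjugating by complex conjugation in the second factor gives $(e^{i\gamma'},e^{i\gamma'})$ for any $\gamma'(z)$. The products of these two maps give all angles.

(c) A quarter turn is a product of three shears. Apply quarter turns in the planes $(u_1,u_2),(u_3,u_4),\dots$, and then in $(u_2,u_3),(u_4,u_5),\dots$. The underlying permutation is a product of all $m-1$ adjacent transpositions, each used once, and so is an $m$-cycle.
\end{proof}

\subsection{Exact correction}

\begin{lemma}\label{lem:correction}
There are $\kappa>0$ and $R_0\ge1$, depending only on $m$, with the following property. Let $s\ge1$, and let $e\in\Hol^s$ be supported in $Q(1)$, with $\int e\,du=0$ and $\|e\|_{1/2}\le\kappa$. Then an $s$-regular flow of depth $24$, equal to the identity outside $[-R_0,R_0]^d$, maps $\{z=0\}$ onto $\{z=e(u)\}$. The flow is the identity for every $x$ such that $e(x,\cdot)=0$.
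\end{lemma}

\begin{proof}
\emph{Step 1: solving \eqref{eq:cohomological}.}
Let $A=\diag(2,1,\dots,1)\,\Pi$. Put $A_*F=\frac12F\circ A^{-1}$ and $\Pi_*F=F\circ\Pi^{-1}$. Choose an even $\zeta\in C_c^\infty(-1,1)$ with $\sum_{j\in\Z}\zeta(t+j)=1$. On functions supported in $Q(1)$ define
\[
\Lop F(u)=\zeta(u_1)\sum_{j\in\Z}(A_*F)(u+j\mathbf e_1),\qquad
L_iF(u)=\frac{\zeta(u_i)}2\sum_{j\in\Z}F\Big(u_1,\dots,\frac{u_i+j}2,\dots,u_m\Big).
\]
These operators preserve the support condition, and $\Lop=L_1\Pi_*$. The $L_i$ commute with each other. Since $\zeta$ is even, conjugation by $\Pi_*$ permutes them cyclically. Hence $\Lop^m=L_1\cdots L_m\Pi_*^m$, where $\Pi^m=\pm I$.

In the variable $t=u_i$, induction gives
\[
L_i^kF(t)=\zeta(t)\,2^{-k}\sum_{j\in\Z}F\big((t+j)/2^k\big),\qquad k\ge1.
\]
The induction step uses that $\zeta((t+j)/2)$ sums to one over the integers $j$ of either parity. Therefore
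\[
\Lop^{mk}e(u)=E_k(u)\prod_{i=1}^m\zeta(u_i),\qquad
E_k(u)=2^{-km}\sum_{j\in\Z^m}e\big(\pm2^{-k}(u+j)\big),
\]
with a sign that depends only on $k$ and $m$.

The quantity $E_k(u)$ is a Riemann sum of mesh $2^{-k}$ for $\int e=0$. Thus $\|E_k\|_\infty\le C_m2^{-k/2}\|e\|_{1/2}$. Suppose $s<\infty$. On $Q(1)$ only $O(2^{km})$ terms are nonzero, so $E_k$ is bounded in $\Hol^s(\X\times Q(1))$ uniformly in $k$. By interpolation between H\"older norms, $E_k$ decays geometrically in $\Hol^{s'}$ for each $s'<s$. For fixed $x$, a derivative in $u$, or a Lipschitz difference quotient when $s=1$, produces a factor $2^{-k}$. So $E_k(x,\cdot)$ decays geometrically in $\Hol^s$, uniformly in $x$. For $s=\infty$, apply this at every finite order.

It follows that $F=\sum_{k\ge0}\Lop^ke$ converges, has the regularity required of an $s$-regular shift, and satisfies $e=F-\Lop F$ and $\|F\|_\infty\le C_m'\kappa$. Put $f=A_*F$, so that $F=2f\circ A$. Put
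\[
\tilde e=f-\Lop F,\qquad g(u)=\sum_{j\ge1}\tilde e(u-j\mathbf e_1).
\]
Both $f$ and $\tilde e$ are supported in $Q(2)$. The definition of $\Lop$ gives $\sum_{j\in\Z}\tilde e(u+j\mathbf e_1)=0$, so $g$ is also supported in $Q(2)$. Since $g(u+\mathbf e_1)-g(u)=\tilde e(u)$, equation \eqref{eq:cohomological} holds. Choose $\kappa$ so small that $\|f\|_\infty,\|g\|_\infty\le1/6$.

\emph{Step 2: the dilation term.}
Choose smooth functions $\chi,\psi,\sigma$ on $\R$ such that
\begin{itemize}
\item $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $(-2,2)$;
\item $\psi$ is odd and nondecreasing, $\psi(t)=t$ on $[-3,3]$, and $|\psi|\le4$;
\item $\sigma(t)=t$ on $[-5,5]$, and $\sigma=0$ outside $(-6,6)$.
\end{itemize}
Let $H$ be the following flow of depth $9$. First apply the six layers of $\Pi$, with each shift multiplied by $\chi(z)$. Then apply, in order,
\[
u_1\mapsto u_1-\tfrac12\sigma(z),\qquad z\mapsto z+\psi(u_1),\qquad u_1\mapsto u_1+\sigma(z).
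\]
Direct substitution gives
\begin{equation}\label{eq:H}
H(u,z)=\big(Au,\ (\Pi u)_1+z/2\big)\qquad\text{on }Q(2)\times[-1,1].
\end{equation}
Let $C_1=V_{-f}H^{-1}V_fH$, which has depth $20$. We claim that
\[
C_1(u,0)=\big(u,\ 2f(Au)-f(u)\big)\qquad\text{for all }u\in\R^m.
\]
If $u\in Q(2)$, then \eqref{eq:H} gives $V_fH(u,0)=H(u,2f(Au))$, and the claim follows. Otherwise put $v=\Pi u\notin Q(2)$. The horizontal part of $H(u,0)$ is $(v_1+\psi(v_1),v_2,\dots,v_m)$, which lies outside $Q(2)$, as does $Au$. Both sides of the claim then equal $(u,0)$.

For large $u$, the horizontal part of $H(u,z)$ lies outside $Q(2)$ for all $z$. Indeed, the first six layers apply a matrix from a compact subset of $SL_m(\R)$, and $\sigma$ is bounded. So $C_1$ is the identity there. For $|z|\ge10$ we have $H(u,z)=(u,z+\psi(u_1))$. Vertical shifts commute, so $C_1$ is also the identity for $|z|\ge11$.

\emph{Step 3: the translation term.}
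Let $J(u,z)=(u+\chi(z)\mathbf e_1,z)$ and $C_2=V_{-g}J^{-1}V_gJ$. This flow has depth $4$ and is the identity outside $[-3,3]^d$. For $|z|\le1/2$,
\[
C_2(u,z)=\big(u,\ z+g(u+\mathbf e_1)-g(u)\big).
\]
Since $|2f\circ A-f|\le1/2$, equation \eqref{eq:cohomological} gives $C_2C_1(u,0)=(u,e(u))$. If $e(x,\cdot)=0$, then $f$ and $g$ vanish at that $x$, and $C_2C_1$ is the identity.
\end{proof}

\subsection{Approximate transport}

\begin{lemma}\label{lem:transport}
Let $r\ge1$. Let $h_0,h_1$ be positive continuous functions, smooth on $\X$ times a neighborhood of $Q(30r)$, such that $h_0-h_1$ is supported in $Q(r)$ and has integral zero. There are smooth flows $W_M$ of depth $48$, equal to the identity outside $Q(30r)\times\R$, such that for large $M$
\[
W_M(S(h_0))=S(h_1+e_M).
\]
Here $e_M$ is smooth, is supported in $Q(30r)$, has integral zero, and tends smoothly to zero as $M\to\infty$.
\end{lemma}

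\begin{proof}
\emph{Step 1: at most five groups of coordinates.}
In each rotation plane consider the distances to the two centers $(-10r,0)$ and $(0,-10r)$. They are smooth coordinates on the open half-plane that contains the origin and is bounded by the line through the centers. The square $(8r,12r)^2$ lies in the range of these coordinates, and its preimage contains $[-r,r]^2$.

Let $v^1\in\R^{2n}$ collect the distances to the first center, and $v^2\in\R^{2n}$ those to the second. Let each leftover coordinate, restricted to $(-2r,2r)$, form a further group. If $n=0$, keep only the leftover groups. We obtain coordinates $(v^1,\dots,v^k)$, with $k\le5$, that identify a neighborhood $U\subset Q(22r)$ of $Q(r)$ with a product of open boxes.

Let $p_i$ be the density of the measure $h_i\,du$ in these coordinates. Take $\vartheta\in C_c^\infty(U)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $Q(r)$. The functions $q_i=\vartheta p_i$ have a common integral $\nu>0$. For $0\le j\le k$ put
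\[
p^j=(1-\vartheta)p_0+\nu^{-1}\,q_1^{\le j}(v^1,\dots,v^j)\,q_0^{>j}(v^{j+1},\dots,v^k),
\]
where the superscripts on $q_i$ denote marginals, and an empty marginal equals $\nu$. Then $p^0=p_0$ and $p^k=p_1$. Each $p^j$ is smooth and equals $p_0$ outside a compact subset of $U$. It is positive, because the first term is positive where $\vartheta<1$ and both marginals are positive where $\vartheta=1$. Finally, $\int(p^{j-1}-p^j)\,dv^j=0$. Let $h^j$ be the corresponding functions of $u$, extended by $h_0$ outside $U$.

\emph{Step 2: each transition follows a one-parameter group.}
Fix $j$. We find a one-parameter group $P_t$ of isometries of $\R^m$, with generating vector field $\xi$, and a smooth compactly supported $F$ such that
\begin{equation}\label{eq:xiF}
\xi F=h^{j-1}-h^j.
\end{equation}
If $v^j$ is a leftover coordinate, let $P_t$ translate that coordinate, and let $F$ be the compactly supported primitive of $h^{j-1}-h^j$.

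Otherwise $v^j$ collects the distances to one center. Consider the torus that acts by rotating the $2n$ planes about the \emph{other} center. Its orbits are the level sets of the remaining groups of coordinates. By Step~1, the image of the measure $(h^{j-1}-h^j)\,du$ under these coordinates vanishes. In polar coordinates, this says that $h^{j-1}-h^j$ has mean zero on every orbit.

Choose $\omega\in\R^{2n}$ such that $|l\cdot\omega|\ge c|l|^{-2n}$ for some $c>0$ and all $l\in\Z^{2n}\setminus\{0\}$. Almost every $\omega$ qualifies. Let $P_t$ rotate the planes through the angles $t\omega$. Dividing the $l$-th Fourier coefficient of $h^{j-1}-h^j$ by $i\,l\cdot\omega$ solves \eqref{eq:xiF}. The solution is smooth in all variables, because the coefficients and their derivatives in the parameters decay faster than any power of $|l|$. It is supported on the tori that meet $\supp(h^{j-1}-h^j)$. These have all radii in $(8r,12r)$ and lie in $Q(22r)$.

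In both cases define $f$ and $\phi$ by
\begin{equation}\label{eq:f}
\int_0^{f(u)}h^j(P_tu)\,dt=F(u),\qquad \phi(u)=P_{f(u)}u .
\end{equation}
For rotations, $f$ exists because $h^j$ is bounded below on each torus. For translations, \eqref{eq:f} describes the increasing rearrangement between two densities of equal mass on $[-2r,2r]$, so $f$ exists and $|f|\le4r$. By the implicit function theorem $f$ is smooth, and it has the same support as $F$. Differentiating \eqref{eq:f} along $\xi$ gives
\begin{equation}\label{eq:jacobian}
(h^j\circ\phi)\,(1+\xi f)=h^{j-1}.
\end{equation}
Thus $\det D\phi=1+\xi f>0$. On each orbit of $P_t$, the map $\phi$ is given by the increasing bijection $t\mapsto t+f(P_tu)$ of $\R$. Hence $\phi$ is a diffeomorphism.

\emph{Step 3: realization by layers.}
Let $g=f\circ\phi^{-1}$, which has the same support as $f$. Choose a smooth $\sigma$ with $\sigma(t)=t$ for $|t|\le\|f\|_\infty+1$ and $|\sigma|\le\|f\|_\infty+2$. Put
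\[
H_M(u,z)=(P_{\sigma(z/M)}u,\ z),\qquad W_M^j=H_M^{-1}V_{-Mg}H_MV_{Mf}.
\]
The depth of $W_M^j$ is $4$ for translations, and $18$ for rotations by Lemma~\ref{lem:linear}(b). It fixes $(u,z)$ whenever $P_tu\notin\supp f$ for all $|t|\le\|f\|_\infty+2$. In both cases this holds outside $Q(30r)\times\R$.

For bounded $z$ and large $M$,
\[
V_{-Mg}H_MV_{Mf}(u,z)=\Big(P_{z/M}\phi(u),\ \ z-M\big[g(P_{z/M}\phi(u))-g(\phi(u))\big]\Big).
\]
This converges smoothly to $\big(\phi(u),\,z[1-(\xi g)(\phi(u))]\big)$, while $H_M^{-1}$ converges smoothly to the identity. Differentiating $f=g\circ\phi$ gives $\xi f=((\xi g)\circ\phi)(1+\xi f)$. Therefore
\[
W_M^j(u,z)\longrightarrow\Big(\phi(u),\ \frac{z}{1+\xi f(u)}\Big)\qquad\text{smoothly}.
\]
By \eqref{eq:jacobian}, the limit maps the graph of $h^{j-1}$ onto the graph of $h^j$. Also $W_M^j(u,0)=(\phi(u),0)$ exactly.

Let $W_M=W_M^k\cdots W_M^1$. Its depth is at most $2\cdot18+3\cdot4=48$, and it preserves $\{z=0\}$. The horizontal part of $u\mapsto W_M(u,h_0(u))$ is the identity outside $Q(30r)$ and converges smoothly to a diffeomorphism. It is therefore a diffeomorphism for large $M$. So the graph of $h_0$ is mapped onto the graph of a function $h_1+e_M$, with $e_M\to0$ smoothly. The slab is the region between the graph and $\{z=0\}$, and so is mapped onto $S(h_1+e_M)$. Volume preservation gives $\int e_M=0$.
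\end{proof}

\subsection{Slabs}

\begin{proposition}\label{prop:slab}
For every $R\ge1$ there is $R'\ge R$, depending only on $R$ and $m$, with the following property. Let $s\ge1$, and let $h_0,h_1\in\Hol^s$ be positive, with $h_0-h_1$ supported in $Q(R)$ and of integral zero. Then an $s$-regular flow of depth $100$, equal to the identity outside $Q(R')\times\R$, maps $S(h_0)$ onto $S(h_1)$.
\end{proposition}

\begin{proof}
Put $R_1=60R+2$ and $R'=R_0R_1$. Let $\eta>0$ be a lower bound for $h_0$ and $h_1$ on $Q(R')$.

We first treat small perturbations. Let $e\in\Hol^s$ be supported in $Q(R_1)$, with integral zero. Rescale Lemma~\ref{lem:correction} by $(u,z)\mapsto(R_1u,\eta z/(2R_0))$. If $\|e\|_{1/2}$ is below a threshold $\kappa'=\kappa'(m,R,\eta)>0$, we get a flow $C$ that maps $\{z=0\}$ onto the graph of $e$ and is the identity outside $Q(R')\times[-\eta/2,\eta/2]$. The flow $V_{h_i}CV_{-h_i}$ fixes $\{z\le0\}$ pointwise and maps the graph of $h_i$ onto that of $h_i+e$. It therefore maps $S(h_i)$ onto $S(h_i+e)$, with depth $26$.

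Next we smooth the data. Mollifications in $(x,u)$ of a Lipschitz function, extended beyond $\X$ by projection onto $\X$, converge locally in the H\"older norm of exponent $1/2$. Using a cutoff, we find a positive $\hat h_0\in\Hol^s$ that is smooth over $Q(60R+1)$, equals $h_0$ outside $Q(R_1)$, and satisfies
\[
\int(\hat h_0-h_0)\,du=0,\qquad \|\hat h_0-h_0\|_{1/2}<\kappa'/3.
\]
The integral is adjusted by a small $x$-dependent multiple of a bump supported in $Q(R_1)\setminus Q(60R+1)$. Mollification also gives a smooth $\hat e$, supported in $Q(2R)$ and of integral zero, with $\|\hat e-(h_1-h_0)\|_{1/2}<\kappa'/3$. Put $\hat h_1=\hat h_0+\hat e$, which is positive if the approximations are close enough.

Apply Lemma~\ref{lem:transport} to $\hat h_0,\hat h_1$ with $r=2R$, and take $M$ so large that $\|e_M\|_{1/2}<\kappa'/3$. Then $\hat h_0-h_0$ and $\hat h_1+e_M-h_1$ are both small perturbations in the sense above. We obtain flows
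\[
S(h_0)\ \longrightarrow\ S(\hat h_0)\ \longrightarrow\ S(\hat h_1+e_M)\ \longrightarrow\ S(h_1)
\]
of depths $26$, $48$ and $26$. The last is the inverse of a perturbation of $S(h_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The \emph{gauge} of a star body centered at the origin is $N(y)=\|y\|/\rho(y/\|y\|)$, with $N(0)=0$. It is Lipschitz and positively homogeneous, it is $\Hol^s$ away from the origin, and the body is $\{N\le1\}$. The next lemma says that a nearly radial curve leaves the body only once.

\begin{lemma}\label{lem:crossing}
Let $N$ be an $\ell$-Lipschitz gauge. Let $\gamma:[0,w_0]\to\R^d$ be a smooth curve with
\[
\|\gamma(w)-w\gamma'(w)\|\le\frac1{4\ell}\quad\text{on }[0,w_0],\qquad N(\gamma(w_0))>1.
\]
Then $\{w:N(\gamma(w))\le1\}=[0,w^*]$ for some $w^*>0$. If $N(\gamma(w))$ is jointly $\Hol^s$ in $w$ and some parameters near $w^*$, with $s\ge1$, then $w^*$ is $\Hol^s$ in these parameters.
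\end{lemma}

\begin{proof}
Let $\nu=N\circ\gamma$. Then $\nu(0)\le1/4$. As $t\downarrow0$, the point $\gamma((1+t)w)$ is within $t/(4\ell)+o(t)$ of $(1+t)\gamma(w)$. Homogeneity gives $w\nu'(w)\ge\nu(w)-1/4$ almost everywhere. Hence $(\nu-1/4)/w$ is nondecreasing, and $\nu'\ge1/(4w_0)$ almost everywhere on $\{\nu\ge1/2\}$. This proves the first claim. The second follows from the lower bound on the slope, directly if $s=1$ and by the implicit function theorem if $s>1$.
\end{proof}

\begin{proposition}\label{prop:patch}
Let $s\ge1$, and let $\Omega^0,\Omega^1$ be $\Hol^s$ families of star bodies centered at the origin, with equal volumes. Assume that their radial functions agree on a fixed open neighborhood of the pole $(u,z)=(0,-1)$. Then an $s$-regular flow of depth $126$ maps $\Omega^0$ onto $\Omega^1$.
\end{proposition}

\begin{proof}
For all $x$, the two bodies coincide outside a fixed compact set $D$ that misses the ray $\{u=0,\ z\le0\}$. By compactness, there are $c>0$ and $R>1$ such that
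\[
z+c\|u\|>0\quad\text{and}\quad \|u\|\le(R-1)(z+c\|u\|)\qquad\text{on }D.
\]
Let $R'$ be given by Proposition~\ref{prop:slab}, and let $\ell$ be a Lipschitz constant for both gauges.

\emph{Step 1: a chart with nearly radial fibers.}
For $\delta>0$ put $\lambda(w)=\sqrt{w^2+\delta^2}$ and $\Lambda(w)=\int_0^w\lambda^m$. Define a diffeomorphism of $\R^d$ by
\[
\Theta(u,z)=\big(u/\lambda(w),\ \Lambda(w)\big),\qquad w=z+c\sqrt{\|u\|^2+\delta^2}.
\]
Since $\lambda(w)\ge z+c\|u\|$, we have $\Theta(D)\subset Q(R-1)\times\R$ for every $\delta$. The preimage of the vertical line over $a\in\R^m$ is the curve
\[
\gamma_a(w)=\Theta^{-1}(a,\Lambda(w))=\Big(\lambda(w)a,\ \ w-c\sqrt{\lambda(w)^2\|a\|^2+\delta^2}\Big).
\]
This expression is homogeneous of degree one in $(w,\delta)$, so $\gamma_a-w\gamma_a'=\delta\,\partial_\delta\gamma_a$. Moreover $\|\partial_\delta\gamma_a\|\le\|a\|+c\sqrt{\|a\|^2+1}$. Fix $\delta$ so small that
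\begin{equation}\label{eq:radial}
\|\gamma_a(w)-w\gamma_a'(w)\|\le\frac1{8\ell}\qquad\text{for all }a\in Q(R'+1),\ w\in\R.
\end{equation}

\emph{Step 2: the chart is a limit of flows of depth $12$.}
One layer replaces $z$ by $w$. By Lemma~\ref{lem:linear}(a), eight more multiply $u$ by $\diag(\lambda^{m-1},\lambda^{-1},\dots,\lambda^{-1})$. Then apply, in order,
\[
u_1\mapsto u_1+M(\Lambda(w)-w),\qquad w\mapsto w+u_1/M,\qquad u_1\mapsto u_1-M(w-\Lambda^{-1}(w)).
\]
These three layers send $(u_1,w)$ to
\[
\Big(M\big[\Lambda^{-1}(\Lambda(w)+u_1/M)-w\big],\ \ \Lambda(w)+u_1/M\Big),
\]
which converges smoothly to $(u_1/\lambda(w)^m,\Lambda(w))$. The resulting flows $\Theta_M$ converge smoothly to $\Theta$. As $\Theta$ is a diffeomorphism, their inverses converge smoothly to $\Theta^{-1}$.

\emph{Step 3: reduction to slabs.}
Choose $w_0$ such that $\Theta$ maps both bodies, for all $x$, into $\R^m\times(-\Lambda(w_0),\Lambda(w_0))$. For large $M$, the flow $\Theta_M$ has the same property, and $\Theta_M(D)\subset Q(R)\times\R$. By \eqref{eq:radial}, for large $M$ the curves $w\mapsto\Theta_M^{-1}(a,\pm\Lambda(w))$ on $[0,w_0]$ also satisfy the hypotheses of Lemma~\ref{lem:crossing} for all $a\in Q(R'+1)$. Fix such an $M$. Then
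\[
\Theta_M(\Omega^i)\cap\big(Q(R'+1)\times\R\big)=\{(a,t):\ a\in Q(R'+1),\ b_i(a)\le t\le b_i(a)+h_i(a)\},
\]
with $b_i,h_i\in\Hol^s$ and $h_i>0$.

The two images coincide outside $Q(R)\times\R$ and have the same volume. Hence $b_0=b_1$ and $h_0=h_1$ outside $Q(R)$, and $\int(h_0-h_1)=0$. Using a common cutoff equal to one on $Q(R')$, extend the $b_i$ by $0$ and the $h_i$ by $1$ to all of $\R^m$. Let $T$ be the flow of Proposition~\ref{prop:slab}. The flow $V_{b_1}TV_{-b_0}$ is the identity outside $Q(R')\times\R$, and it maps $\Theta_M(\Omega^0)$ onto $\Theta_M(\Omega^1)$. Its conjugate $\Theta_M^{-1}V_{b_1}TV_{-b_0}\Theta_M$ has depth $12+1+100+1+12=126$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conjugating by the translation by $\mu(x)$ preserves depth and $s$-regularity, so assume $\mu=0$. The radius $r$ is in $\Hol^s$, since $r^d$ is the mean of $\rho^d$ over the sphere.

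Take smooth $\chi_\pm:S^{d-1}\to[0,1]$ with disjoint supports, equal to one near the poles $(0,\pm1)$. Choose the supports so small that $\int(\chi_-\rho^d+\chi_+r^d)<\int\rho^d$ for all $x$. Define
\[
\tilde\rho^{\,d}=\chi_-\rho^d+\chi_+r^d+\beta(x)(1-\chi_--\chi_+),
\]
where $\beta(x)>0$ is determined by $\int\tilde\rho^{\,d}=\int\rho^d$. This gives an $\Hol^s$ family of star bodies with the same volumes as $\Omega_x$. Its radial function equals $\rho$ near $(0,-1)$ and $r$ near $(0,1)$.

Proposition~\ref{prop:patch} maps $\Omega_x$ onto this body. The same proposition, conjugated by $z\mapsto-z$, maps this body onto the ball of radius $r(x)$. The total depth is $252$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:networks}}

We use the following consequence of \citet[Theorem~5]{schmidt}. For $0<\beta<\infty$, an $\Hol^\beta$ function of $k$ variables on a cube is approximated uniformly within $\eta$ by a ReLU network with $O(\eta^{-k/\beta}\log(1/\eta))$ nonzero weights. Take $s'<\beta<s$.

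Choose a cube that contains, for all $x$, the unit neighborhoods of all intermediate points reached when $T^{-1}$ is applied to the ball $B_x$ of center $\mu(x)$ and radius $r(x)+1$. Approximate every shift within $\eta$ on this cube. Each shift has at most $d_X+d-1$ arguments. The exact layers are Lipschitz in $y$ on the cube, uniformly in $x$. By induction over the layers, for small $\eta$,
\[
\|\hat T-T\|\le C_1\eta\ \text{ on }\Omega_x,\qquad \|\hat T^{-1}-T^{-1}\|\le C_1\eta\ \text{ on }B_x .
\]
Choose $\hat\mu$ within $\eta$ of $\mu$, and $\hat r$ within $\eta$ of $r+(C_1+2)\eta$. The first bound gives $\Omega_x\subseteq\mathcal C(x)$. The second, with the Lipschitz property of $T^{-1}$, places $\mathcal C(x)$ within $O(\eta)$ of $\Omega_x$. Since $\hat T$ preserves volume, the volume ratio is $(\hat r/r)^d=1+O(\eta)$. Take $\eta$ to be a small multiple of $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:union}}

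Every compact smooth manifold with boundary has a smooth triangulation \citep[Theorem~10.6]{munkres}. Thus $\Omega_x$ is a finite union, with null overlaps, of sets $\Psi(\Delta)$. Here $\Delta=\{1\ge t_1\ge\dots\ge t_d\ge0\}$, and $\Psi$ is an embedding of a neighborhood of $\Delta$ that depends smoothly on $x$. For every $k$, the simplex $\Delta$ is tiled by $k^d$ simplices congruent to $\Delta/k$ \citep{freudenthal}.

Let $\Delta'$ be one of these, with barycenter $b$. Let $N$ be the gauge of $k(\Delta'-b)$, whose Lipschitz constant does not depend on $k$. Choose $w_0$, independent of $k$, $b$ and $x$, such that $\Psi(\Delta')$ lies in the open ball of radius $w_0/k$ about $\Psi(b)$. For $\theta\in S^{d-1}$ and large $k$ put
\[
\gamma(w)=k\big[\Psi^{-1}(\Psi(b)+w\theta/k)-b\big],\qquad 0\le w\le w_0.
\]
Taylor's formula gives $\gamma-w\gamma'=O(1/k)$, uniformly in $x,b,\theta$. For large $k$, Lemma~\ref{lem:crossing} shows that $\Psi(\Delta')$ is a star body about $\Psi(b)$, with radial function $w^*/k$ Lipschitz in $(x,\theta)$. Apply Theorem~\ref{thm:main} with $s=1$ to each piece. The volumes add up because the overlaps are null. \qed

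\subsection{Proof of Theorem~\ref{thm:isotopy}}

Call two smooth functions $t',t'':\X\to[0,1]$ \emph{equivalent} if a smooth flow of finite depth maps $\Sigma_{x,t'(x)}$ onto $\Sigma_{x,t''(x)}$, component by component, for every $x$. We must show that the constants $0$ and $1$ are equivalent.

\emph{Step 1: a local statement.}
We claim that every $(x_0,t_0)$ has a neighborhood $\mathcal U$ such that $t'$ and $t''$ are equivalent whenever their graphs over $\supp(t''-t')$ lie in $\mathcal U$.

Let $\Sigma=\Sigma_{x_0,t_0}$. Elementary matrices between different blocks are layers, and those within a block are commutators of these. Hence every orientation-preserving rigid motion is a flow of finite depth. For each point of $\Sigma$, a rigid motion followed by a vertical layer gives a flow $\Theta$ that sends the point to the origin and makes $\Theta(\Sigma)$ coincide with $\{z=0\}$ in some box $[-2r,2r]^d$. Call the preimage of $(-r/(2R_0),r/(2R_0))^m\times\{0\}$ a \emph{patch}. Cover $\Sigma$ by patches $O_1,\dots,O_k$.

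By reparameterizing the signed distance to $\Sigma$, choose tubular coordinates in which Lebesgue measure is the product of surface measure and length. For $(x,t)$ near $(x_0,t_0)$, the hypersurface $\Sigma_{x,t}$ is the graph of a small smooth function $v_{x,t}$ on $\Sigma$. By the volume assumption, $w=v_{x,t''(x)}-v_{x,t'(x)}$ has integral zero on each component of $\Sigma$.

Write $w=w_1+\dots+w_k$, where $w_i$ has integral zero, is supported in a fixed compact subset of $O_i$, and depends linearly and continuously on $w$. To do so, split $w$ by a partition of unity. Then, in each component, take a spanning tree of the intersection graph of the patches, and pass the integrals from the leaves to the root using fixed bumps in the overlaps.

Consider the graphs of $v_{x,t'(x)}+\sum_{j<i}w_j$ and $v_{x,t'(x)}+\sum_{j\le i}w_j$. If $\mathcal U$ is small, then in the chart $\Theta$ of $O_i$ they meet $[-r,r]^d$ in graphs $z=e'(u)$ and $z=e''(u)$, and coincide elsewhere. The functions $e',e''$ are as small as we wish in $C^1$, and $e''-e'$ is supported in $Q(r/R_0)$. Its integral is the signed volume between the two hypersurfaces, which is $\pm\int w_i=0$.

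Rescale Lemma~\ref{lem:correction} to the box $Q(r)\times[-r/2,r/2]$, apply it to $e''-e'$, and conjugate by $V_{e'}$ and then by $\Theta$. The resulting flow maps the first hypersurface onto the second and moves nothing outside the chart box. To define it for all $x$, extend $e''-e'$ by zero, and extend $e'$ using cutoffs in $x$ and $u$. The flow is then the identity for $x\notin\supp(t''-t')$. Composing over $i$ proves the claim.

\emph{Step 2: chaining.}
The neighborhoods $\mathcal U$ cover the compact set $\X\times[0,1]$. Let $\varepsilon$ be a Lebesgue number of this cover. Take a finite smooth partition of unity $(\pi_j)$ on $\X$ whose supports have diameter less than $\varepsilon/2$, and an integer $l>2/\varepsilon$. Starting from $0$, add the functions $\pi_j/l$ one at a time, and repeat this round $l$ times to reach $1$. During one round, all functions take values in an interval of length $1/l$. By Step~1, consecutive functions are equivalent.

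\emph{Step 3: the two special cases.}
For (a), first deform $\Omega_x$ to $\Omega_0$ through $\Omega_{(1-t)x}$. Next, let $\iota$ be a smooth embedding of the unit ball onto $\Omega_0$. The maps $y\mapsto(\iota(ty)-\iota(0))/t+t\,\iota(0)$ connect $\iota$ to $D\iota(0)$, which is connected through invertible matrices to an orthogonal matrix. In both isotopies, dilate the domain at each time so that its volume is $\Vol(\Omega_x)$, and apply the result just proved.

For (b), let $\rho_j$ be the radial functions and $r_j$ the radii of the balls with the same volumes. The radial functions $((1-t)\rho_j^d+t\,r_j^d)^{1/d}$ remain strictly ordered and enclose constant volumes. \qed

\subsection{Proof of Theorem~\ref{thm:obstruction}}

The \emph{$k$-jet} of a function at a point is the list of its derivatives of order at most $k$. For a function of $j$ variables it has $\binom{k+j}{j}$ entries. We use the fact that rational functions are algebraically dependent when there are more of them than variables.

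(a) Put $U_w(y)=\|y\|^2/2+w(y)$. We first show that if either assertion fails, then on some nonempty open set
\begin{equation}\label{eq:representation}
U_w=\psi(\|T\|^2)-\epsilon\log|\det DT|,
\end{equation}
with $\psi$ smooth and $\epsilon\in\{0,1\}$. If $T$ transports $p_w$ to the standard Gaussian, this is the change of variables formula, with $\epsilon=1$. Suppose instead that an interval of highest density regions consists of sub-level sets of $G=\|T\|^2$. Their boundaries fill an open shell, and each is a level set of both $U_w$ and $G$. On this shell $U_w$ is a function of $G$. That function is smooth because $\nabla G\ne0$ there, so \eqref{eq:representation} holds with $\epsilon=0$.

Fix a rational point $y_0$, a value of $\epsilon$, and an architecture, meaning the sequence of layer types and masks. If \eqref{eq:representation} holds near $y_0$, the chain rule expresses the $k$-jet of $U_w$ at $y_0$ as a fixed polynomial in the following variables:
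\begin{itemize}
\item the entries and log absolute determinants of the affine maps, and the $k$-jet of $\psi$;
\item the $k$-jets of the components of $a$, $e^a$ and $b$ in each layer, at the points where they are evaluated.
\end{itemize}
Each layer reads at most $d-1$ coordinates, so there are $O(k^{d-1})$ variables. For large $k$ this is less than $\binom{k+d}{d}$. Hence a fixed nonzero polynomial vanishes on all these jets.

The map from $w$ to the $k$-jet of $U_w$ at $y_0$ is a continuous affine surjection from $C_b^\infty(\R^d)$ onto a finite-dimensional space, and so is open. The preimage of the zero set of the polynomial is therefore closed and nowhere dense. There are countably many choices of $y_0$, $\epsilon$ and the architecture. Baire's theorem concludes the proof of (a).

(b) Replace the upper boundary of the unit ball by the graph of $h(u)=\sqrt{1-\|u\|^2}+w(u)$, where $w$ is smooth, supported in $\{\|u\|\le1/2\}$, and small in $C^2$. The result is a smooth convex body. Suppose that it is a sub-level set of $G=\|T\|^2$, where each layer of $T$ reads at most $d-2$ coordinates.

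At $(0,h(0))$ the gradient of $G$ is nonzero and normal to the graph, so $\partial_zG\ne0$. By implicit differentiation, the $k$-jet of $h$ at $0$ is a rational function of $h(0)$ and of the $k$-jet of $G$. For a fixed architecture, it is thus a rational function of $O(k^{d-2})$ variables, whereas it has $\binom{k+d-1}{d-1}$ entries. As in (a), the functions $w$ for which such a flow exists lie in a countable union of closed nowhere dense sets. By Baire's theorem, some admissible $w$ lies outside this union. \qed

\end{document}
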